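\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

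\title[Null controllability with habitat-dependent growth]{Null Controllability for a Degenerate Structured Population Model with Measurable Habitat-Dependent Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a linear population model structured by age, size and a one-dimensional position. The diffusion may degenerate, to order less than two, at the ends of the habitat, and the control is localized in all three variables. The growth rate is an arbitrary measurable function of the position, bounded above and away from zero. We attach to it a waiting time in $[0,\infty]$, given by a formula that involves only solutions of an ordinary differential equation. If the control starts before the fertile ages and its size window is wide enough, we prove null controllability after a time made of the waiting time and of transport times. Suppose also that the control stops before the fertile ages and that the net fertility behaves like a power at the maximal age. Then, for all but countably many endpoints of the spatial control interval, this time is minimal in two cases: when the waiting time vanishes, and when all sizes above a threshold are controlled and the maximal size is large enough or infinite. In the other cases we obtain two-sided bounds. The waiting time vanishes for Brownian growth profiles under power degeneracies of order less than $3/2$. It is infinite for a step function with a jump outside the closed control interval, however small the jump.
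\end{abstract}

\maketitle

\section{Well-posedness and main results}

Individuals of the same age can have very different sizes. One reason is that they have lived in different places: food and temperature vary across a habitat, often irregularly, and growth varies with them. A growth rate that depends on the size alone can be normalized to one by a change of variable. This is the setting in which Simpor\'e, El Gantouh and Biccari \cite{SEB} studied the null controllability of a degenerate age--size model. There is no such normalization when growth depends on the position. The size of an individual then records its whole random path, and the model no longer reduces to heat equations along characteristics.

We consider the system
\begin{equation}\label{sys}
\begin{cases}
\partial_ty+\partial_ay+g(x)\partial_sy-k(x)\partial_x^2y-b(x)\partial_xy+\big(\mu_1(a)+g(x)\mu_2(s)\big)y=mu,\\
y(0,a,s,t)=y(1,a,s,t)=0,\\
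y(x,0,s,t)=\int_0^A\beta(a)y(x,a,s,t)\,da,\\
y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).
\end{cases}
\end{equation}
Here $y$ is the density at time $t\in(0,T)$ of individuals with position $x\in(0,1)$, age $a\in(0,A)$ and size $s\in(0,S)$. The function $m$ is the indicator of
\[
Q_1=\omega\times(a_1,a_2)\times(s_1,s_2),\qquad \omega=(l_1,l_2),
\]
where $0<l_1<l_2<1$, $0\le a_1<a_2\le A<\infty$ and $0\le s_1<s_2\le S\le\infty$. The size-related mortality $\mu_2$ is counted per unit of growth. The probabilities of surviving to age $a$ and to size $s$ are therefore $\pi_1(a)=e^{-\int_0^a\mu_1}$ and $\pi_2(s)=e^{-\int_0^s\mu_2}$. For $g\equiv1$, \eqref{sys} is the system of \cite{SEB}; see \cite{Webb} for the modeling.

We allow $S=\infty$, which arises when one normalizes a growth law, such as von Bertalanffy's, under which the maximal size is never reached. We set $S-s_2=0$ whenever $s_2=S$. The demographic hypotheses are the following.
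\begin{itemize}
\item[\bf(H1)] $\mu_1\ge0$ and $\mu_1\in L^1_{\rm loc}([0,A))$.
\item[\bf(H2)] $\mu_2\ge0$ and $\mu_2\in L^1_{\rm loc}([0,S))$, with $\mu_2=0$ if $S=\infty$.
\item[\bf(H3)] $\beta\in L^\infty(0,A)$, $\beta\ge0$ and $\beta\not\equiv0$.
\item[\bf(H4)] $\beta=0$ on $(0,\hat a)$ for some $\hat a\in(0,A)$.
\end{itemize}
One more hypothesis is used only to show that the contribution of age to the control time is sharp.
\begin{itemize}
\item[\bf(H5)] $a_2\le\hat a$, and near $A$ one has $\beta(a)\pi_1(a)=(A-a)^\nu\vartheta(a)$, with $\nu\ge0$, $\vartheta\in C^\infty$ and $\vartheta(A)>0$.
\end{itemize}
Its second part holds, for example, if $\mu_1=\nu/(A-a)$ and $\beta$ is smooth and positive near $A$.

\begin{assumptions}\label{ass}
The functions $k,b$ are continuous on $[0,1]$, $b/k\in L^1(0,1)$, and $k(x)\ge c\,[x(1-x)]^\alpha$ for some $c>0$ and $\alpha\in[0,2)$. The function $g$ is measurable, and
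\[
0<g_-:=\essinf g\le g_+:=\esssup g<\infty .
\]
\end{assumptions}

The diffusions of \cite{SEB} satisfy these conditions. We put
\[
\gamma(x)=\exp\int_0^x\frac bk,\qquad \rho=\frac\gamma k,\qquad X=L^2((0,1),\rho\,dx),\qquad Lw=kw''+bw'=\rho^{-1}(\gamma w')'.
\]
The space $H_0^1(0,1)$ is compactly embedded in $X$, and $-L$ is the self-adjoint operator of the form $\int\gamma|w'|^2$ on $H^1_0(0,1)$. The state space is $K=L^2((0,A)\times(0,S);X)$.

\begin{theorem}\label{T1}
Under {\bf(H1)}--{\bf(H3)} and Assumptions \ref{ass}, the uncontrolled system defines a $C_0$-semigroup on $K$. Hence \eqref{sys} has a unique mild solution $y\in C([0,T];K)$ for all $y_0\in K$ and $u\in L^2(0,T;K)$. If $u=0$, then $y(t)=0$ for $t\ge S/g_-$.
\end{theorem}

Let $T_{\min}\in[0,\infty]$ be the infimum of the times $T$ such that every $y_0\in K$ can be steered to $y(T)=0$. It depends on the habitat through the following quantity.

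\begin{definition}\label{def}
For $\xi\in\R$ and $\lambda\in\CC$, let $\phi_\pm=\phi_\pm(x;\xi,\lambda)$ solve
\[
L\phi_\pm=\pm(\lambda-i\xi g)\phi_\pm,\qquad \phi_\pm(0)=0,\qquad \phi_\pm'(0)=1 .
\]
For $l\in(0,1)$, $p\ge1$ and $\Re\lambda\ge0$, set
\[
\Lambda_p(\xi,\lambda)=\max_{0<x\le l}\Big|\frac{\phi_+(x)}{\phi_+(l)}\Big|\,\Big|\frac{\phi_-(x)}{\phi_+(x)}\Big|^p,
\qquad
d_p(l)=\inf\Big\{T\ge0:\inf_{\xi\in\R,\ \Re\lambda\ge0}e^{T\Re\lambda}\Lambda_p(\xi,\lambda)>0\Big\}.
\]
The \emph{waiting time} of $(0,l)$ is $d(l)=\sup_{p\ge1}d_p(l)\in[0,\infty]$. The waiting time $\tilde d(l)$ of $(l,1)$ is defined in the same way, starting from $x=1$.
\end{definition}

We shall see that $\phi_+$ does not vanish for $x>0$ and $\Re\lambda\ge0$, that $d$ is nondecreasing, that $\tilde d$ is nonincreasing, and that
\begin{equation}\label{dp}
d_p\le d\le(1+3/p)\,d_p .
\end{equation}
In particular, $d(l)$ is finite if and only if there are $C,T$ such that
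\begin{equation}\label{test}
\max_{[0,l]}|\phi_+|\le Ce^{T\Re\lambda}\max_{[0,l]}|\phi_-|\qquad\text{for all }\xi\in\R,\ \Re\lambda\ge0 .
\end{equation}
We write
\[
T_a=A-a_2+a_1,\qquad T_*=\max\{d(l_1),\tilde d(l_2)\},\qquad T^*=\max\{d(l_1+),\tilde d(l_2-)\}.
\]
By monotonicity, $T_*=T^*$ unless $l_1$ or $l_2$ is one of countably many jump points. Our main result is the following.

\begin{theorem}\label{T2}
Assume {\bf(H1)}--{\bf(H4)} and Assumptions \ref{ass}.
\begin{enumerate}
\item If $a_1<\hat a$ and $s_2-s_1>g_+T_a$, then
\begin{equation}\label{up}
T_{\min}\le T_a+\max\Big\{\frac{s_1}{g_-},\ T^*+\frac{S-s_2}{g_-}\Big\}.
\end{equation}
If only $a_1<\hat a$ is assumed, then $T_{\min}\le T_a+\max\{s_1/g_-,T^*\}+(S-s_2)/g_-$.
\item Let $\ell=g_+^{-1}\max\{Sg_-/g_+-s_2,0\}$ if $S<\infty$, and $\ell=0$ if $S=\infty$. Under {\bf(H5)},
\begin{align}
T_{\min}&\ge\min\Big\{\frac S{g_-},\ T_a+\frac{\max\{s_1,S-s_2\}}{g_-}\Big\},\label{low1}\\
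T_{\min}&\ge\min\Big\{\frac S{g_+},\ T_a+T_*+\ell\Big\}.\label{low2}
\end{align}
Without {\bf(H5)}, both bounds hold with $T_a$ replaced by $0$.
\end{enumerate}
\end{theorem}

Comparing these bounds, and using $T_{\min}\le S/g_-$, gives the next statement.

\begin{corollary}\label{cor}
Assume {\bf(H1)}--{\bf(H5)}, Assumptions \ref{ass} and $s_2-s_1>g_+T_a$.
\begin{enumerate}
\item If $T^*=0$, then $T_{\min}=A-a_2+a_1+\max\{s_1,S-s_2\}/g_-$.
\item Let $T_*=T^*$ and $s_2=S$. If $S=\infty$, or more generally if $S\ge g_+(T_a+T_*)$, then
\[
T_{\min}=A-a_2+a_1+\max\{s_1/g_-,\,T_*\}.
\]
In particular, for $S=\infty$ the system is null controllable in some time if and only if \eqref{test} holds on $(0,l_1)$ and its mirror image holds on $(l_2,1)$.
\item Let $S<\infty$ and $g=1+\eps g_0$ with $g_0\in L^\infty$, and let $s_2-s_1>T_a$. By Definition \ref{def}, $T_*$ and $T^*$ do not depend on $\eps\neq0$. If they are equal, then
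\[
\lim_{\eps\to0,\ \eps\ne0}T_{\min}=\min\big\{S,\ T_a+\max\{s_1,\,T_*+S-s_2\}\big\}.
\]
\end{enumerate}
\end{corollary}

The waiting time also gives the minimal time for a single cohort, which obeys an equation of Kolmogorov type.

\begin{theorem}\label{T3}
Let $k,b$ satisfy Assumptions \ref{ass}, and let $g\in L^\infty(0,1)$ be real. The equation $\partial_tw+g(x)\partial_sw-Lw=\one_\omega(x)u$, posed in $L^2(\R_s;X)$, is null controllable in every time $T>T^*$ and in no time $T<T_*$.
\end{theorem}

The formula can be evaluated for irregular habitats, where it takes both extreme values.

\begin{theorem}\label{T4}
Let Assumptions \ref{ass} hold.
\begin{enumerate}
\item If $g$ is constant, then $T^*=0$. The same is true if $k\asymp x^{\alpha_0}(1-x)^{\alpha_1}$ and there are $c>0$ and $0<\theta<2-\max\{\alpha_0,\alpha_1\}$ with the following property. Every interval $I\subset(0,1)$ contains two intervals $I',I''$ of equal length such that
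\begin{equation}\label{rough}
\big(|I'|/|I|\big)^2\big(\essinf_{I'}g-\esssup_{I''}g\big)\ge c|I|^\theta .
\end{equation}
This covers $g\in C^1([0,1])$ with $g'\ne0$ everywhere if $\alpha_0,\alpha_1<1$, and the exponential of almost every Brownian path if $\alpha_0,\alpha_1<3/2$.
\item Suppose that $g$ equals a constant on an interval outside $\overline\omega$, and differs from this constant on a set of positive measure between that interval and $\omega$. Then $T_*=\infty$. In particular, $T_*=\infty$ for every step function with a jump outside $\overline\omega$. Moreover, $T_*=\infty$ on a dense $G_\delta$ set of positive continuous functions.
\end{enumerate}
\end{theorem}

Constant growth is therefore a real restriction. Take two patches with almost equal growth rates and an interface outside $\overline\omega$. By \eqref{low2}, null controllability fails before the time $S/g_+$, which is almost the time at which the population disappears by itself.

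\begin{remark}
When $S<\infty$ and $T^*>0$, our bounds need not coincide outside case (2) of Corollary \ref{cor}, and we do not determine $T_{\min}$ there. We do not claim sharpness at the jump points of $d$ and $\tilde d$, or without {\bf(H5)}. We do not treat $T=T_{\min}$.
\end{remark}

Let us place these results in the literature. The controllability of age-structured diffusive populations was first studied by Ainseba and Ani\c ta \cite{AA}, and degenerate diffusions were considered by Fragnelli \cite{Fr}, among others. Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2} obtained the time $T_a$ by applying parabolic observability along characteristics. Their method was extended to size structure in \cite{SEB,SB,Si}. The time obtained in \cite{SEB} is $T_a+s_1+S-s_2$. It is smaller than the extinction time $S$ exactly when $s_2-s_1>T_a$, which is our width condition for $g\equiv1$. Olive \cite{Ol} recently found sharp times for age-structured models without diffusion. To our knowledge, none of these works allows the growth to depend on the position.

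Positive minimal times for Kolmogorov-type equations were found by Beauchard \cite{Be} and studied further by Beauchard, Helffer, Henry and Robbiano \cite{BHHR}, for power profiles. Dard\'e and Royer \cite{DR} bounded the critical time by Agmon distances for smooth profiles with one quadratic minimum, and computed it in symmetric cases. These works rely on semiclassical spectral analysis, and the control acts for all values of a periodic transport variable. Koenig \cite{Ko} showed that localization in this variable destroys null controllability for the profile $x^2$.

The contributions of this paper are the following.

$\bullet$ The waiting time is identified with no regularity or structural assumption on $g$, and without spectral asymptotics. The proof rests on a bound for a Fredholm determinant which is uniform over all potentials with nonnegative real part. It is combined with the $\bar\partial$ approach to the corona problem \cite{Ho67,Ga}.

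$\bullet$ The same bound shows that solutions can be cut off in time and size, boundedly in $L^2$ and without enlarging their support. This replaces the method of characteristics. The idea of multiplying a boundary flux by a Gevrey cut-off comes from the flatness method \cite{MRR}.

$\bullet$ The transport times are shown to be necessary for measurable $g$, by continuing the solutions to complex times.

In Section \ref{S2} we identify the waiting time and prove Theorems \ref{T1} and \ref{T4}. In Section \ref{S3} we prove Theorems \ref{T2} and \ref{T3}.

\section{An extension property}\label{S2}

Let $\cH=L^2(\R;X)$, $\cP=\partial_t+g\partial_s-L$ and $P_\xi=-L+i\xi g$. With $\hat w(\xi)=\int e^{-i\xi s}w\,ds$, the formula $\widehat{Z(t)w}(\xi)=e^{-tP_\xi}\hat w(\xi)$ defines a contraction semigroup on $\cH$. The mild solution of $\cP w=F$, $w(0)=w_0$, satisfies the energy estimate
\begin{equation}\label{energy}
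\|w\|_{L^2((0,\infty)\times\R;H^1_0)}\le C\big(\|w_0\|_{\cH}+\|F\|_{L^2(0,\infty;\cH)}\big).
\end{equation}
The same estimate holds for each frequency $\xi$, uniformly. Trotter's formula $Z(t)=\lim_n(e^{tL/n}e^{-tg\partial_s/n})^n$ gives, for supports in $s$,
\begin{equation}\label{speed}
\supp Z(t)w_0\subset\supp w_0+[g_-t,g_+t].
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
For $w$ compactly supported in $[0,S)$, let $Z_S(t)w$ be the restriction of $\pi_2Z(t)(w/\pi_2)$ to $(0,S)$. Since $\pi_2$ is nonincreasing, each factor in Trotter's formula remains a contraction after this conjugation. With \eqref{speed}, it follows that $Z_S$ extends to a contraction semigroup on $L^2(0,S;X)$, which vanishes for $t\ge S/g_-$. It solves $\cP w+g\mu_2w=0$ with zero inflow.

Let $E(t)$ be the classical Lotka--McKendrick semigroup on $L^2(0,A)$ with rates $\mu_1$ and $\beta$. Since $E$ and $Z_S$ act on different variables, the semigroup of \eqref{sys} is $E(t)\otimes Z_S(t)$.
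\end{proof}

Fix $l\in(0,1)$. Let $\cE_l$ be the space of functions
\[
e\in C([0,l];L^2(\R^2_{t,s}))\cap H^1_{\rm loc}([0,l);L^2(\R_{t,s}^2))
\]
such that $\cP e=0$ and $e|_{x=0}=0$. These are solutions defined for all times, with no condition at $x=l$. We say that $\Ext(l,T)$ holds if, for every $w_0\in\cH$, some $e\in\cE_l$ coincides with $Z(t)w_0$ for $x<l$ and $t>T$.

\begin{proposition}\label{Pext}
Let $p\ge1$. Then $\Ext(l,T)$ holds if $T>(1+3/p)d_p(l)$, and it fails if $T<d_p(l)$.
\end{proposition}

Thus $d(l)$ is the infimum of the times for which $\Ext(l,T)$ holds. This proves \eqref{dp} and the monotonicity of $d$. In this section, the constants $C,c>0$ may depend on the coefficients and on fixed parameters such as $l,p,T$. They never depend on $x,\xi,\lambda$ or on the potentials $V,U$ below.

\subsection{Uniform estimates for the differential equation}
For $V\in L^\infty(0,1;\CC)$, let $\phi_V$ solve $L\phi=V\phi$, $\phi(0)=0$, $\phi'(0)=1$. In particular $\phi_0(x)=\int_0^x\gamma^{-1}\asymp x$. Put $Jf(x)=\int_0^x\gamma(x')^{-1}\int_0^{x'}f\rho\;dx'$. By induction,
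\begin{equation}\label{series}
\phi_V=\sum_{n\ge0}(JV)^n\phi_0,\qquad |(JV)^n\phi_0(x)|\le\frac{C^{n+1}\|V\|_\infty^n}{(n!)^2}\,x^{1+n(2-\alpha)}\quad\text{on }[0,l].
\end{equation}
A second solution near $0$ is $\phi_V(x)\int_x^{x_0}(\gamma\phi_V^2)^{-1}$, and it tends to $1$ at $0$. So every solution vanishing at $0$ is a multiple of $\phi_V$.

\begin{lemma}\label{Ldet}
Let $\Re V\ge0$ and $0<x\le l$.
\begin{itemize}
\item[(a)] The quotient $|\phi_V|/\phi_0$ is nondecreasing and at least $1$. For $l'<l$, $\int_0^{l'}|\phi_V'|^2\le C_{l'}|\phi_V(l)|^2$.
\item[(b)] For every $U\in L^\infty(0,1;\CC)$,
\begin{equation}\label{temp}
\Big|\frac{\phi_{V+U}(x)}{\phi_V(x)}\Big|\le e^{C\sqrt{\|U\|_\infty}},\qquad\text{and}\qquad
\Big|\frac{\phi_{V+U}(x)}{\phi_V(x)}-1\Big|\le C\|U\|_\infty\ \text{ if }\|U\|_\infty\le1 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the variable $\phi_0(x)$ the equation reads $\ddot\phi=\gamma\rho V\phi$. Hence $|\phi_V|$ is convex in this variable as long as it does not vanish. Since $|\phi_V|/\phi_0\to1$ at $0$, the first claim follows. For the second, multiply the equation by $\rho\psi^2\overline{\phi_V}$, where $\psi=1$ on $[0,l']$ and $\psi(l)=0$. The real part gives $\int\gamma\psi^2|\phi_V'|^2\le4\int\gamma|\psi'|^2|\phi_V|^2$.

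(b) Consider the points $\frac12(j/n)^{2/(2-\alpha)}$, $0\le j\le n$, and their mirror images about $\frac12$. If $w\in H^1_0(0,1)$ vanishes at all of them, the Cauchy--Schwarz inequality on each cell gives $\int\rho|w|^2\le Cn^{-2}\int|w'|^2$. By the min-max principle, the Dirichlet eigenvalues of $-L$ on $(0,x)$ satisfy $\nu_n\ge cn^2$, uniformly in $x$.

On $(0,x)$, with Dirichlet conditions, let $\cG=(-L)^{-1/2}$. Then
\[
R_V:=(-L+V)^{-1}=\cG(I+\cG V\cG)^{-1}\cG,\qquad \|(I+\cG V\cG)^{-1}\|\le1 .
\]
So the singular values of $R_V$ of ranks $2n-1$ and $2n$ are at most $1/\nu_n$. We use the classical Jost--Pais identity
\[
\phi_{V+U}(x)/\phi_V(x)=\det(I+UR_V).
\]
To check it in our setting, replace $U$ by $zU$. Both sides are entire in $z$ and equal $1$ at $z=0$. Let $\psi$ solve $L\psi=(V+zU)\psi$ with $\psi(x)=0$ and $\gamma\psi'(x)=-1$. Variation of constants gives $\partial_z\phi_{V+zU}(x)=\int_0^xU\phi_{V+zU}\psi\rho$. The diagonal of the Green function is $\phi_{V+zU}\psi/\phi_{V+zU}(x)$. Hence, for small $z$, both sides have the logarithmic derivative $\operatorname{tr}(UR_{V+zU})$.

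A determinant $\det(I+M)$ is bounded by the product of the numbers $1+\sigma_n$, where $\sigma_n$ are the singular values of $M$ \cite[Chapter 3]{Sim}. Therefore
\[
|\det(I+UR_V)|\le\prod_n\Big(1+\frac{\|U\|_\infty}{cn^2}\Big)^2\le e^{C\sqrt{\|U\|_\infty}} .
\]
The second inequality in \eqref{temp} follows from the first by the Schwarz lemma.
\end{proof}

Let $\CC_+=\{\Re\lambda>0\}$. For $0<x\le l$ and fixed $\xi$, define on $\overline{\CC}_+$
\[
\kappa_x=\frac{\phi_+(x)}{\phi_+(l)},\qquad B_x=\frac{\phi_-(x)}{\phi_+(x)},\qquad\text{so that}\quad\Lambda_p=\max_x|\kappa_x||B_x|^p .
\]
The zeros of $\phi_-(x;\xi,\cdot)$ are the Dirichlet eigenvalues of $P_\xi$ on $(0,x)$. By the energy identity, they satisfy
\begin{equation}\label{eig}
\Re\lambda\ge cx^{\alpha-2},\qquad|\Im\lambda|\le g_+|\xi| .
\end{equation}

\begin{lemma}\label{LB}
\begin{itemize}
\item[(a)] On $\overline{\CC}_+$ we have $|B_x|\le1$ and $|\kappa_x|\le\phi_0(x)/\phi_0(l)$. The functions $B_x$ and $\log|\kappa_x|$ are Lipschitz in $\lambda$, uniformly in $x$ and $\xi$. There is $r_0>0$ such that $|B_x|\ge\frac12$ for $0\le\Re\lambda\le r_0$.
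\item[(b)] Let $r=\Re\lambda>0$ and $0<\delta\le\frac12$. The area mean of $\log|B_x|$ over the disc $D(\lambda,\delta r)$ is at least $-C\delta^{-2}\sqrt r$.
\item[(c)] If $\phi_-(x;\xi,\cdot)$ has no zero in $D(i\Im\lambda,2r)$, then $|B_x(\lambda)|\ge e^{-C\sqrt r}$.
\end{itemize}
\end{lemma}

\begin{proof}
On the imaginary axis $\phi_-=\overline{\phi_+}$, so $|B_x|=1$ there. By \eqref{series} and Lemma \ref{Ldet}(a), $B_x$ has order at most $\frac12$ in $\CC_+$. The Phragm\'en--Lindel\"of principle gives $|B_x|\le1$. By \eqref{temp}, $B_x$ is also holomorphic and bounded by $3$ in a fixed strip around the axis. Cauchy's estimate then gives its Lipschitz bound. The claims on $\kappa_x$ follow from Lemma \ref{Ldet}.

Let $\lambda_1=i\Im\lambda$. By \eqref{temp}, the subharmonic function $\log|\phi_-(x;\xi,\cdot)/\phi_-(x;\xi,\lambda_1)|-C\sqrt{2r}$ is nonpositive on $D(\lambda_1,2r)$. It equals $-C\sqrt{2r}$ at the centre, so its integral over any subset of this disc is at least $-4\pi r^2C\sqrt{2r}$. In case (c) it is harmonic, and Harnack's inequality bounds it below by $-3C\sqrt{2r}$ at $\lambda$. Finally, $|\phi_+(x;\xi,\cdot)|\le e^{C\sqrt{2r}}|\phi_-(x;\xi,\lambda_1)|$ on the same disc. This proves (b) and (c).
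\end{proof}

We can now describe $\cE_l$. For $\zeta=(\tau,\xi)\in\R^2$ write $\phi(x;\zeta)=\phi_{i(\tau+\xi g)}(x)$. Take the Fourier transform in $(t,s)$ and use Lemma \ref{Ldet}(a). We find that $e\in\cE_l$ if and only if
\begin{equation}\label{flat}
\hat e(x,\zeta)=\phi(x;\zeta)\hat f(\zeta)\qquad\text{with}\qquad\phi(l;\cdot)\hat f\in L^2(\R^2).
\end{equation}
Thus $\cE_l$ is a Hilbert space for the norm $\|e|_{x=l}\|_{L^2(\R^2)}$. We call $f\in L^2(\R^2)$ the \emph{flux} of $e$.

\subsection{Identification of the waiting time}
Let $\mathbb H^2$ be the Hardy space of $\CC_+$. We refer to \cite{Ga} for its basic properties.

\begin{proof}[Proof of Proposition \ref{Pext}]
\textbf{Step 1: Reduction to one frequency.}
The property $\Ext(l,T)$ is an inclusion $\operatorname{Ran}\mathcal N\subset\operatorname{Ran}\mathcal M$ between two bounded operators with values in $L^2((0,l)\times(T,\infty)\times\R)$. By Douglas' lemma \cite{Do}, it is equivalent to an inequality $\|\mathcal N^*\cdot\|\le C\|\mathcal M^*\cdot\|$. This in turn is equivalent to the solvability of $\mathcal Me=\mathcal Nw_0$ with $\|e\|\le C\|w_0\|$, for all $w_0$ or for a dense set of them. Both operators are direct integrals over $\xi$. So the inequality holds if and only if it holds for almost every $\xi$ with the same constant.

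Let $R(\lambda)=(P_\xi-\lambda)^{-1}$ on $(0,1)$. For $\lambda\in i\R$ we have $R(\lambda)w_0=\int_0^\infty e^{\lambda t}e^{-tP_\xi}w_0\,dt$. By \eqref{flat} and the Paley--Wiener theorem, $\Ext(l,T)$ is equivalent to the following statement.
\begin{quote}
$(\ast)$ For almost every $\xi$ and every $w_0\in X$ there is $h\in L^2(i\R)$, with $\|h\|\le C\|w_0\|$, such that for each $x\le l$ the function
\[
Y(x,\lambda)=(R(\lambda)w_0)(x)-h(\lambda)\phi_-(x)/\phi_-(l),\qquad\lambda\in i\R,
\]
is the boundary value of an element of $e^{T\lambda}\mathbb H^2$.
\end{quote}
It is enough to consider nonzero $w_0\in X$ such that $w_0(x)/x$ is bounded, and we do so from now on.

\medskip
\textbf{Step 2: An auxiliary bound.}
With $V=i\xi g-\lambda$, the series $v=-\sum_n(JV)^nJw_0$ solves $(P_\xi-\lambda)v=w_0$ on $(0,l)$, with $v(0)=0$. It is entire in $\lambda$, of order at most $\frac12$. Put
\[
\Omega(x,x')=\phi_-(x)v(x')-\phi_-(x')v(x).
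\]
This function does not change when a multiple of $\phi_-$ is added to $v$. On $i\R$ we may therefore replace $v$ by $R(\lambda)w_0$.

Let $O$ be the outer function whose modulus on $i\R$ is $2\|R(\lambda)w_0\|_{L^\infty}+\|w_0\|/|1+\lambda|$. By the energy estimate, $\|O\|_{\mathbb H^2}\le C\|w_0\|$. For $x\le x'$, the function $\Omega(x,x')/\phi_+(x')$ has order at most $\frac12$ in $\CC_+$. On $i\R$ its modulus is at most $2\|R(\lambda)w_0\|_{L^\infty}$, by Lemma \ref{Ldet}(a). It is thus bounded in $\CC_+$, and hence dominated by $O$:
\begin{equation}\label{Om}
|\Omega(x,x')|\le|O|\max\{|\phi_+(x)|,|\phi_+(x')|\}\qquad\text{in }\CC_+ .
\end{equation}

\medskip
\textbf{Step 3: Sufficiency.}
Let $T_0>d_p(l)$, $\eps=T_0/p$ and $T>T_0+3\eps$. Write $r=\Re\lambda$. Since $|\kappa_x|\le1$ and $|B_x|\le1$, for each $\lambda\in\overline{\CC}_+$ there is $x$ such that
\begin{equation}\label{good}
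|\kappa_x(\lambda)|\ge ce^{-T_0r},\qquad|B_x(\lambda)|\ge ce^{-\eps r}.
\end{equation}
By Lemma \ref{LB}(a), the same $x$ works, with a smaller $c$, within distance $ce^{-\eps r}$ of $\lambda$. This radius varies slowly. Hence there are a locally finite smooth partition of unity $(\chi_j)$ on $\overline{\CC}_+$ and points $x_j$ such that $\sum_j|\nabla\chi_j|\le Ce^{\eps r}$ and \eqref{good} holds with $x=x_j$ on $\supp\chi_j$.

Let $f_0=\sum_j\chi_j\,v(x_j)/\phi_-(x_j)$. By \eqref{Om} and \eqref{good}, for all $x\le l$,
\begin{equation}\label{Y0}
|v(x)-f_0\phi_-(x)|=\Big|\sum_j\chi_j\frac{\Omega(x_j,x)}{\phi_-(x_j)}\Big|\le C|O|e^{(T_0+\eps)r}.
\end{equation}
Since $\sum_j\bar\partial\chi_j=0$, on the support of any $\chi_i$ we have
\[
|\phi_+(l)\,\bar\partial f_0|=\Big|\sum_j\bar\partial\chi_j\frac{\phi_+(l)\,\Omega(x_i,x_j)}{\phi_-(x_i)\phi_-(x_j)}\Big|
\le\sum_j\frac{|\nabla\chi_j|\,|O|}{\min\{|\kappa_{x_i}|,|\kappa_{x_j}|\}\,|B_{x_i}|\,|B_{x_j}|}\le C|O|e^{(T_0+3\eps)r}.
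\]
So $G=e^{-T\lambda}\phi_+(l)\bar\partial f_0/O$ satisfies $|G|\le Ce^{-cr}$. Define, with $dA$ the area measure,
\[
f_1(\lambda)=\frac1\pi\iint_{\CC_+}\frac{1+2\Re z}{1+\lambda+\bar z}\;\frac{G(z)}{\lambda-z}\,dA(z).
\]
The first factor is holomorphic in $\lambda$ and equals $1$ at $\lambda=z$, so $\bar\partial f_1=G$. Since $|1+\lambda+\bar z|\ge\max\{1,|\lambda-z|\}$, we have $|f_1|\le C$. The function
\[
Y(x,\lambda)=v(x)-\Big(f_0-\frac{e^{T\lambda}Of_1}{\phi_+(l)}\Big)\phi_-(x)
\]
is holomorphic in $\CC_+$. By \eqref{Y0} and Lemma \ref{LB}(a), $|Y|\le C|O|e^{Tr}$. Moreover,
\begin{equation}\label{wr}
\phi_-(l)Y(x)-\phi_-(x)Y(l)=\Omega(l,x).
\end{equation}
Taking boundary values in \eqref{wr} gives $(\ast)$, with $h=(R(\lambda)w_0)(l)-Y(l)$.

\medskip
\textbf{Step 4: Necessity.}
Assume $(\ast)$ and let $T'>T$. Fix a frequency $\xi$ for which $(\ast)$ holds, and $\lambda_0$ with $r=\Re\lambda_0\ge r_0$. Choose $x_*\in(0,l)$ with $|\kappa_{x_*}(\lambda_0)|=e^{-T'r}$. Let
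\[
N=\max_{[0,x_*]}|\phi_-(\cdot;\xi,\lambda_0)|,\qquad M=|\phi_+(x_*;\xi,\lambda_0)|,\qquad\text{so that }N\le M .
\]
We claim that
\begin{equation}\label{NM}
N\ge e^{-C\sqrt r}M .
\end{equation}
If $x_*^{\alpha-2}\ge Cr$ with $C$ large, this follows from \eqref{eig} and Lemma \ref{LB}(c). Otherwise, take $w_0=\one_{(0,x_*)}\phi_-(\cdot;\xi,\lambda_0)$. Since $|w_0|\le\min\{N,CMx/x_*\}$,
\[
\|w_0\|^2\le CNM/x_*\le CNMr^{1/(2-\alpha)} .
\]

Let $Y$ be given by $(\ast)$, and put $Y^\sharp(x,\lambda)=w_0(x)+(\lambda-\lambda_0)Y(x,\lambda)$ for $x<x_*$, extended by continuity to $x_*$. For $\lambda\in i\R$ we have $(P_\xi-\lambda)Y^\sharp=0$. Hence $Y^\sharp(x)\phi_-(x')=Y^\sharp(x')\phi_-(x)$ for $x,x'\le x_*$. This identity and \eqref{wr} extend from $i\R$ to $\CC_+$, because after division by $(1+\lambda)e^{T\lambda}\phi_+(l)$ they are identities in $\mathbb H^2$. So $a(\lambda)=Y^\sharp(x,\lambda)/\phi_-(x;\xi,\lambda)$ does not depend on $x\le x_*$. It is holomorphic in $\CC_+$, since $\phi_-(\cdot;\xi,\lambda)$ never vanishes identically. Also $a(\lambda_0)=1$.

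Choose $\delta\in(0,\frac12]$ with $(1+\delta)T\le T'$, and let $\lambda\in D(\lambda_0,\delta r)$. The bounds in $\mathbb H^2$ give $|O|\le C\|w_0\|$ and $|Y(l)|\le Ce^{T'r}\|w_0\|$. From \eqref{temp} we get $|\kappa_{x_*}|\le e^{-T'r+C\sqrt r}$ and $|\phi_+(x_*)|\ge e^{-C\sqrt r}M$. By \eqref{wr} and \eqref{Om},
\[
|Y(x_*)|\le\frac{|O|+|\kappa_{x_*}||Y(l)|}{|B_l|}\le\frac{e^{C\sqrt r}\sqrt{NM}}{|B_l|},
\qquad\text{hence}\qquad
|a|\le\frac{e^{C\sqrt r}\sqrt{N/M}}{|B_l|\,|B_{x_*}|}.
\]
The mean of $\log|a|$ over the disc is at least $\log|a(\lambda_0)|=0$. Lemma \ref{LB}(b) now gives \eqref{NM}.

At a point $x\le x_*$ where $N$ is attained, we have $|B_x(\lambda_0)|\ge N/M$ and $|\kappa_x(\lambda_0)|\ge e^{-T'r}N/M$. Thus $\Lambda_p(\xi,\lambda_0)\ge e^{-T'r-C\sqrt r}$. By continuity this holds for every $\xi$. For $\Re\lambda\le r_0$ we have $\Lambda_p\ge|B_l|^p\ge2^{-p}$. Therefore $d_p(l)\le T'$, and so $d_p(l)\le T$.
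\end{proof}

\subsection{Rough and patchy habitats}
The eigenvalue bound in the next proof is a weighted variant of Wei's criterion for enhanced dissipation \cite{Wei}.

\begin{proof}[Proof of Theorem \ref{T4}]
By symmetry we consider only $d$.

\textbf{Part 1.} Assume \eqref{rough}, and let $l\in(0,1)$ be arbitrary. Let $w$ be a Dirichlet eigenfunction of $P_\xi$ on $(0,l)$, with eigenvalue $\lambda$, and let $r=\Re\lambda$. Then $\int\gamma|w'|^2=r\int\rho|w|^2$. Divide $(0,l)$ at the points $l(j/n)^{2/(2-\alpha_0)}$, where $n=\lceil C_0\sqrt r\,\rceil$ and $C_0$ is large. On some cell $I$ we have $\int_I\gamma|w'|^2\le r\int_I\rho|w|^2$.

This cell is not the first one, on which $\int_I\rho|w|^2\le Cn^{-2}\int_I|w'|^2$. So $\rho\asymp(n|I|)^{-2}$ on $I$, and $|I|\ge cn^{-2/(2-\alpha_0)}$. It follows that $|I|\int_I|w'|^2\le\frac14\max_I|w|^2$, hence $|w|\ge\frac12\max_I|w|$ on $I$. The function $\sigma=\gamma w'/w$ therefore satisfies
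\[
\int_I|\sigma|^2\le C/|I|,\qquad\sigma'+\sigma^2/\gamma=\rho(i\xi g-\lambda).
\]
Let $\Delta=\essinf_{I'}g-\esssup_{I''}g$. On one of $I',I''$, the function $\xi g-\Im\lambda$ has constant sign and modulus at least $|\xi|\Delta/2$. Test the equation for $\sigma$ against the tent function of this interval, and take imaginary parts. We get $|\xi|\Delta|I'|(n|I|)^{-2}\le C/|I'|$. By \eqref{rough},
\begin{equation}\label{diss}
|\xi|\le Cn^2|I|^{-\theta}\le Cr^{\theta'},\qquad\theta'=1+\frac\theta{2-\alpha_0}<2 .
\end{equation}
If $g$ is constant, only $\xi=0$ needs to be considered in Definition \ref{def}, and \eqref{diss} holds trivially with $\theta'=1$.

Now let $\lambda$ be arbitrary, with $r=\Re\lambda\ge r_0$. If there is no eigenvalue in $D(i\Im\lambda,2r)$, then $\Lambda_1\ge|B_l|\ge e^{-C\sqrt r}$. Otherwise \eqref{diss} and \eqref{eig} give $|\xi|+|\lambda|\le Cr^{\theta'}$. By \eqref{series}, we then have $|\phi_+(l)|\le\exp(Cr^{\theta'/2})$, and $|\phi_-(x)|\ge cx$ at $x=cr^{-\theta'/(2-\alpha)}$. In both cases $\Lambda_1\ge\exp(-Cr^{\theta'/2})$. Hence $d_1(l)=0$, and $d(l)=0$ by \eqref{dp}.

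If $g'$ is continuous and does not vanish, \eqref{rough} holds with $\theta=1$. Almost surely, for every $\eps>0$, a Brownian path is H\"older of exponent $\frac12-\eps$ and has oscillation at least $c|I|^{1/2+\eps}$ on every interval $I$. The latter follows from the small-ball estimate and the Borel--Cantelli lemma on dyadic intervals. Take $I',I''\subset I$ of length $c|I|^{(1+2\eps)/(1-2\eps)}$, containing a maximum and a minimum point. This gives \eqref{rough} for every $\theta>\frac12$.

\textbf{Part 2.} Definition \ref{def} is unchanged when a constant is subtracted from $g$. So we may assume $g=0$ on an interval $I\subset(0,l_1)$. Let $l\in(\sup I,l_1)$ be a density point of $\{g\ne0\}$. On $(0,l)$, the spectral theorem and the compactness of $\cG$ give
\[
P_\xi^{-1}=\cG(\mathrm{Id}+i\xi\cG g\cG)^{-1}\cG\longrightarrow\cG\Pi\cG\quad\text{in norm as }\xi\to\infty,
\]
where $\Pi$ is the orthogonal projection onto $\ker\cG g\cG$. This kernel contains $\cG^{-1}H^1_0(I)$, so the limit has a positive eigenvalue. Hence $P_\xi$ has Dirichlet eigenvalues $\lambda_\xi$ on $(0,l)$ which stay bounded as $\xi\to\infty$.

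By Lemma \ref{Ldet}(a), the functions $x\mapsto\kappa_x(\lambda_\xi)$ are bounded in $H^1_{\rm loc}([0,l))$. Dividing their equation by $\xi$ shows that every locally uniform limit vanishes almost everywhere on $\{g\neq0\}$. Its modulus is nondecreasing, so it vanishes on $[0,l)$. The eigenfunctions $w=\phi_-/\phi_+(l)$ satisfy $|w(x)|\le|\kappa_x|\le Cx$, and thus tend to zero in $X$. By the energy identity they tend to zero in $H^1_0(0,l)$. So $\Lambda_1(\xi,\lambda_\xi)=\max|w|\to0$, and $d(l_1)\ge d(l)=\infty$.

Finally, $d_1(l_1)=\infty$ if and only if for each integer $n\ge1$ there is $(\xi,\lambda)$ with $e^{n\Re\lambda}\Lambda_1<1/n$. This defines a $G_\delta$ set of continuous functions $g$. It is dense by what we have just proved.
\end{proof}

\section{Proof of the main results}\label{S3}

\subsection{Construction of the control}
By a \emph{cut-off} we mean a function $\chi(t,s)=\chi_1(t)\chi_2(s)$ such that $\chi_1'$ and $\chi_2'$ are compactly supported and of Gevrey class $\frac32$. Their Fourier transforms are then $O(e^{-c|\xi|^{2/3}})$. If $e\in\cE_l$ has flux $f$, we write $\chi\odot e$ for the solution with flux $\chi f$.

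\begin{lemma}\label{Lcut}
The map $e\mapsto\chi\odot e$ is well defined and bounded on $\cE_l$. For supports in $(t,s)$,
\[
\supp(\chi\odot e)\subset\supp\chi\cap\supp e,\qquad\text{and}\qquad\chi\odot e=e\ \text{ in the interior of }\{\chi=1\}.
\]
\end{lemma}

\begin{proof}
Let $\phi(x;D)$ be the Fourier multiplier with symbol $\phi(x;\zeta)$. In Fourier variables, the operator $\phi(l;D)\chi_2\,\phi(l;D)^{-1}-\chi_2$ acts in $\xi$ with the kernel
\[
\frac{\widehat{\chi_2'}(\xi-\xi')}{2\pi i(\xi-\xi')}\Big(\frac{\phi(l;\tau,\xi)}{\phi(l;\tau,\xi')}-1\Big).
\]
By \eqref{temp}, this kernel is bounded by $C\exp(C|\xi-\xi'|^{1/2}-c|\xi-\xi'|^{2/3})$. Young's inequality gives boundedness on $L^2$. The factor $\chi_1$ is treated in the same way.

It remains to show that $e$ and $f$ have the same support. By Lemma \ref{Ldet}(a) and dominated convergence, $e(x)/\phi_0(x)\to f$ in $L^2$ as $x\to0$. So $\supp f\subset\supp e$. Conversely, let $\psi$ be a compactly supported mollifier of Gevrey class $\frac32$ on $\R^2$. The terms of the series \eqref{series} for $\phi(x;\zeta)$ are polynomials in $\zeta$, and the sum of their moduli is $O(e^{C\sqrt{|\zeta|}})$. Thus $\phi(x;D)\psi$ is an $L^2$-convergent series of derivatives of $\psi$, and it is supported in $\supp\psi$. Now $e(x)*\psi=f*\phi(x;D)\psi$. Shrinking $\supp\psi$ gives $\supp e\subset\supp f$.
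\end{proof}

For small $\delta>0$ let $\omega_\delta=[l_1+\delta,l_2-\delta]$. Let $\cR_\delta$ be the set of $w_0\in\cH$ with the following property. For $t>0$, the function $Z(t)w_0$ coincides on $(0,l_1+\delta)$ with some $e\in\cE_{l_1+\delta}$, and on $(l_2-\delta,1)$ with some $\tilde e$ in the mirror space. We choose $e$ and $\tilde e$ of minimal norm, so that they depend linearly on $w_0$. Then $\cR_\delta$ is a Hilbert space with squared norm $\|w_0\|^2+\|e\|^2+\|\tilde e\|^2$. We need two facts.
\begin{itemize}
\item[(R1)] If $t_0>T^*$, then $Z(t):\cH\to\cR_\delta$ is bounded for all $t\ge t_0$ and all sufficiently small $\delta$. This follows from Proposition \ref{Pext} and the closed graph theorem.
\item[(R2)] The map $F\mapsto\int_0^tZ(t-t')F(t')\,dt'$ is bounded into $\cR_\delta$, on sources $F\in L^2(0,t;\cH)$ supported in $x\in\omega_\delta$. Indeed, extend the trajectory by zero in the past and freely in the future, and use \eqref{energy}.
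\end{itemize}

\begin{proposition}\label{Pstep}
Let $\eta>0$, and let $\chi_2(s)$ be a cut-off equal to $1$ on an open interval $I$. There is a bounded linear map $w_0\mapsto F[w_0]$ from $\cR_\delta$ to $L^2(0,\eta;\cH)$ with the following properties. The source is supported in $\omega_{\delta/2}\times\supp\chi_2$, and the solution of $\cP w=F[w_0]$, $w(0)=w_0$, satisfies
\[
w(\eta)=0\ \text{ for }s\in I,\qquad\supp w(t)\subset\supp w_0+[g_-t,g_+t]\ \text{ for }0\le t\le\eta .
\]
\end{proposition}

\begin{proof}
Let $\chi=\chi_1\chi_2$, with $\chi_1=0$ for $t\le\eta/3$ and $\chi_1=1$ for $t\ge2\eta/3$. Take a smooth $\psi_0(x)$ equal to $1$ on $[0,l_1+\delta/2]$ and supported in $[0,l_1+\delta)$. Take $\psi_2$ likewise at the other end, and put $\psi_1=1-\psi_0-\psi_2$. With $w^0(t)=Z(t)w_0$, define
\[
w=w^0-\psi_0\,(\chi\odot e)-\psi_1\chi w^0-\psi_2\,(\chi\odot\tilde e).
\]
Then
\[
F[w_0]:=\cP w=[L,\psi_0](\chi\odot e)+[L,\psi_1](\chi w^0)+[L,\psi_2](\chi\odot\tilde e)-\psi_1(\partial_t\chi+g\partial_s\chi)w^0 .
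\]
The commutators have order one in $x$ and are supported in $\omega_{\delta/2}$. So the bound on $F[w_0]$ follows from \eqref{energy}, Lemma \ref{Ldet}(a) and Lemma \ref{Lcut}.

The function $w$ lies in $L^2((0,\eta)\times\R;H^1_0)$ and equals $w^0$ for $t<\eta/3$. By uniqueness of variational solutions for each $\xi$, it is the mild solution. Both properties of $w$ follow from Lemma \ref{Lcut} and \eqref{speed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
A change of variable $s\mapsto s+ct$ makes $g_->0$ and leaves $T_*,T^*$ unchanged. If $T>t_0>T^*$, let the solution evolve freely until $t_0$, and apply Proposition \ref{Pstep} with $\chi_2\equiv1$.

Conversely, suppose that $w(T)=0$, and switch the control off after $T$. Then $Z(t)w_0-w(t)$, extended by zero to $t<0$, defines an element of $\cE_{l_1}$ which equals $Z(t)w_0$ for $t>T$. So null controllability implies $\Ext(l_1,T)$ and its mirror image. Hence $T\ge T_*$.
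\end{proof}

To remove $\mu_2$, we use the system posed for all $s\in\R$:
\begin{equation}\label{z}
z(t)=(E(t)\otimes Z(t))z_0+\int_0^t\big(E(t-t')\otimes Z(t-t')\big)v(t')\,dt'\qquad\text{in }L^2(0,A;\cH).
\end{equation}
Suppose that $z_0$ and $v$ vanish for $s<0$, and that $y_0=\pi_2z_0$ and $mu=\pi_2v$ for $0<s<S'$, where $S'\le S$. By \eqref{speed}, $y=\pi_2z$ for $0<s<S'$.

\begin{proof}[Proof of Theorem \ref{T2}(1)]
Let $T$ exceed the right-hand side of \eqref{up}. Choose $t_0>T^*$ so that this remains true with $t_0$ in place of $T^*$. The part of $y_0$ in $s>S-g_-T$ does not affect $y(T)$. We may therefore assume that $z_0=y_0/\pi_2$, extended by zero, is square integrable. It suffices to find $v$ supported in $Q_1$ such that $z(T)=0$ for $s<S$.

\textbf{Step 1: The control.}
Let $\eps$ be small and $N$ large. Put $\eta=(T-t_0)/N$, $t_j=t_0+j\eta$ and $I=(s_1+\eps,s_2-\eps)$. We require $a_1+2\eta<\min\{a_2,\hat a\}$. Take $\chi_2$ supported in $(s_1,s_2)$ and equal to $1$ on $I$. Take $\delta$ as in (R1), and let $\delta_j=2^{-j}\delta$. Set $v=0$ before $t_0$.

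Suppose that $v$ has been defined up to time $t_j$, with support in $x\in\omega_{\delta_j}$. Since $E$ and $Z$ commute in \eqref{z}, (R1) and (R2) give $z(t_j)\in L^2(0,A;\cR_{\delta_j})$. With $F$ given by Proposition \ref{Pstep} for $\delta_j$, set
\[
v(t_j+t,a+t)=\frac{\pi_1(a+t)}{\pi_1(a)}\,F[z(t_j,a)](t),\qquad0<t<\eta,\quad a_1<a<a_2-\eta .
\]
Let $v=0$ on the other cohorts. This control is square integrable, and it is supported in $Q_1$ and in $x\in\omega_{\delta_{j+1}}$.

\textbf{Step 2: Propagation of the support.}
Let $\Gamma_j\subset[0,A]\times[g_-t_j,\infty)$ be the support of $z(t_j)$ in $(a,s)$. Proposition \ref{Pstep} gives
\begin{equation}\label{hole}
\Gamma_j\cap\big((a_1+\eta,a_2)\times I\big)=\emptyset,\qquad1\le j\le N .
\end{equation}
The size support of every cohort, controlled or not, propagates as in \eqref{speed}. Since $\eta<\hat a$, the parents of those born during a step had age at least $\hat a-\eta$ when the step began. So each $(a',s')\in\Gamma_{j+1}$ has a predecessor $(a,s)\in\Gamma_j$ such that
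\begin{equation}\label{pred}
s'-s\in[g_-\eta,g_+\eta],\qquad\text{and either }\ a'=a+\eta,\ \text{ or }\ a'\le\eta\text{ and }a\ge\hat a-\eta .
\end{equation}

\textbf{Step 3: No lineage survives.}
Suppose that $(a^N,s^N)\in\Gamma_N$ with $s^N<S$. Choose predecessors $(a^j,s^j)\in\Gamma_j$ for all $j$. Let $i\ge1$ be the first index with $s^i>s_1+\eps$. Then
\[
t_i\le\max\{t_0,(s_1+\eps)/g_-\}+\eta\le T-T_a-3\eta .
\]
By \eqref{pred}, an age $a^j\ge a_2$ returns to $[0,\eta]$ within a time $A-a_2+\eta$. An age $a^j\le a_1+\eta$ increases until it enters $(a_1+\eta,a_2)$, which takes a time at most $a_1+2\eta$. Hence there is $j\ge i$ with $t_j-t_i\le T_a+3\eta$ and $a^j\in(a_1+\eta,a_2)$. By \eqref{hole}, $s^j\ge s_2-\eps$, which is already impossible if $s_2=\infty$.

If $i\ge2$, then $s^j\le s_1+\eps+g_+(T_a+4\eta)<s_2-\eps$, a contradiction. If $i=1$, then
\[
s^N\ge s_2-\eps+g_-(T-t_i-T_a-3\eta)>S,
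\]
again a contradiction. This proves \eqref{up}. If $T>T_a+\max\{s_1/g_-,t_0\}+(S-s_2)/g_-$, the last display holds whatever the value of $i$. The width condition is then not needed.
\end{proof}

\subsection{Optimality of the time}
We first eliminate the age variable. Call an interval $\mathcal J\subset[0,T]$ a \emph{blind window} if it is empty, or if {\bf(H5)} holds and $|\mathcal J|<T_a$.

\begin{lemma}\label{Lage}
Suppose that \eqref{sys} is null controllable in time $T$. Let $\mathcal J$ be a blind window, and let $0<S'<S$. For every $w_0\in\cH$ supported in $[0,S']$, there is $F\in L^2(0,T;\cH)$ such that:
\begin{itemize}
\item $\|F\|\le C\|w_0\|$, and $F(t)=0$ for $t\in\mathcal J$;
\item $F$ is supported in $\overline\omega\times([s_1,s_2]\cap[0,S'])$;
\item the solution of $\cP w=F$, $w(0)=w_0$, satisfies $w(T)=0$ for $s<S'$.
\end{itemize}
\end{lemma}

\begin{proof}
We need a solution $q(t)=E(T-t)^*q_T$ of the adjoint age equation with $\|q(0)\|=1$ and $q=0$ on $\mathcal J\times(a_1,a_2)$. Suppose that it is given. Steer $y_0=\pi_2\,q(0)\otimes w_0$ to zero, with a control $u$ such that $\|u\|\le C\|y_0\|$. Consider \eqref{z} with $z_0=q(0)\otimes w_0$ and $v=\one_{s<S'}mu/\pi_2$. Its scalar product in $a$ with $q_T$, at time $T$, gives the lemma, with $F(t)=\langle v(t),q(t)\rangle_{L^2(0,A)}$.

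If $\mathcal J$ is empty, $q$ exists because $E(T)\ne0$ by {\bf(H3)}. Assume now {\bf(H5)}. Extend $\beta_*=\beta\pi_1$ by zero, and let $\delta_0$ denote the Dirac mass. The convolution operator $\delta_0-\beta_*$ has the fundamental solution $\mathcal F_+=\sum_{n\ge0}\beta_*^{*n}$, supported in $[0,\infty)$.

It also has a fundamental solution $\mathcal F_-$ supported in $(-\infty,-A]$. Indeed, the reflection $a\mapsto A-a$ turns $\delta_0-\beta_*$ into $-a_+^\nu\vartheta_1+\mathcal K$. Here $\vartheta_1$ is smooth, $\vartheta_1(0)>0$, and $\supp\mathcal K\subset(0,\infty)$. Taking the fractional derivative of order $\nu+1$ shows that $a_+^\nu\vartheta_1=\vartheta_1(0)\,a_+^\nu*(\delta_0+\vartheta_2)$, with $\vartheta_2$ locally bounded and supported in $[0,\infty)$. Both factors are invertible in the algebra of distributions supported in $[0,\infty)$. The term $\mathcal K$ is then handled by a locally finite Neumann series.

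Let $0\le\psi\in C_c^\infty(0,\eps)$ be nonzero. The smooth function $f=(\mathcal F_+-\mathcal F_-)*\psi$ solves $f=\beta_**f$ and vanishes on $(-A+\eps,0)$. By positivity, its support is not bounded above. For small $\eps$ we have $|\mathcal J|+a_2-a_1<A-\eps$. After a translation, we may thus assume that $f(T-t+a)=0$ on $\mathcal J\times(a_1,a_2)$. Put
\[
q(t,a)=\frac1{\pi_1(a)}\int_a^A\beta_*(a')f(T-t+a-a')\,da' .
\]
This function is bounded on bounded time intervals. For all $t\in\R$ it solves
\[
-\partial_tq-\partial_aq+\mu_1q=\beta\,q(t,0),\qquad q(t,A)=0 .
\]
For $a\le\hat a$ it equals $f(T-t+a)/\pi_1(a)$, so it vanishes on $\mathcal J\times(a_1,a_2)$. If $q(0)$ were zero, then $q$ would vanish for $t<0$, and $f$ would vanish on $(T,\infty)$. So $q(0)\ne0$, and we can normalize.
\end{proof}

We also need finite speed of propagation backward in time.

\begin{lemma}\label{Lback}
Let $w(t)=Z(t)w_0$. If $w(T)=0$ for $s'<s<s''$, then, for $0\le t\le T$,
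\[
w(t)=0\qquad\text{for}\quad s'-g_-(T-t)<s<s''-g_+(T-t).
\]
\end{lemma}

\begin{proof}
We use two facts on the analytic wave front set $WF_A$ \cite[Theorems 8.4.8 and 8.5.6]{Ho}. First, let a function be holomorphic, with polynomial growth, in a tube over an open convex cone. Then the $WF_A$ of its boundary value lies in the dual cone. Second, if a real analytic function $\Phi$ has a local maximum on the support of a distribution, at a point where $d\Phi\ne0$, then $d\Phi$ belongs to its $WF_A$ at that point.

Fix $\varphi\in X$, and let $f(t,s)=\langle w(t,s),\varphi\rangle_X$. For complex $(t,s)$ with $\Re t>0$, and for $\xi>0$,
\[
\|e^{i\xi s}e^{-tP_\xi}\|\le\exp\big(-\xi\,[\Im s-\max\{g_-\Im t,g_+\Im t\}]\big).
\]
So the positive-frequency part of $f$ is holomorphic where the bracket is positive, with polynomial growth on smaller cones. The negative-frequency part is holomorphic in the opposite tube. Hence, for $t>0$, every covector in $WF_A(f)$ annihilates some vector $(1,c)$ with $c\in[g_-,g_+]$.

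Shrink $(s',s'')$ slightly. By \eqref{speed}, $f$ then vanishes for $t$ slightly larger than $T$ and $s$ near $[s',s'']$. Consider
\[
\Phi=t\,\big(s-s'+g_-(T-t)\big)\big(s''-g_+(T-t)-s\big)
\]
on the compact set where $t\le T$ and the three factors are nonnegative. A positive maximum of $\Phi$ on the part of $\supp f$ in this set would be a local maximum on $\supp f$. But at such a point $(\partial_t+c\,\partial_s)\Phi>0$ for all $c\in[g_-,g_+]$, a contradiction. So $f$ vanishes in the interior of this set, and the lemma follows by continuity in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
Write $T_a'=T_a$ if {\bf(H5)} holds, and $T_a'=0$ otherwise. Assume that \eqref{sys} is null controllable in time $T>0$.

\medskip
\textbf{Part 1: The bound \eqref{low1}.}
Suppose that $T<S/g_-$ and $T<T_a'+\max\{s_1,S-s_2\}/g_-$. Choose $s_0\in(0,S-g_-T)$ near the left end of this interval if $s_1\ge S-s_2$, and near the right end otherwise. If $s_2<S=\infty$, take any $s_0>s_2$. For small $\delta$, the times at which $s_0+g_-t$ lies within $2\delta$ of $[s_1,s_2]$ form a blind window. We may also assume that $\delta<s_0$ and $s_0+g_-T+2\delta<S'<S$.

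Replace $s$ by $s-s_0-g_-t$ and $g$ by $g-g_-$, so that $\essinf g=0$. Let $\varphi\in H^1_0$ with $\|\varphi\|_X=1$. Apply Lemma \ref{Lage} to $w_0=\varphi(x)\psi(s)$, where $\psi=e^s\one_{(-\delta,\delta)}$. Both $F$ and $w(T)$ are compactly supported in $\{|s|\ge2\delta\}$.

For $\Re t>0$ and $\sigma\in\CC$, the operator $e^{tL-\sigma g}$ is holomorphic in $(t,\sigma)$. It is a contraction if $\Re\sigma\ge0$. Put $\Theta(t,\sigma)=\langle e^{tL-\sigma g}\varphi,\varphi\rangle$. Let $t_*\in D(T+1-i,\frac12)$, and define $\theta_0\in(0,\frac\pi2)$ by $\tan\theta_0=1/(2T+3)$. Then $\|e^{-(t_*-t)P_\xi}\|\le1$ for $0\le t\le T$ and all complex $\xi$ in the sector $|\arg\xi|\le\theta_0$.

Apply $e^{-(t_*-T)P_\xi}$ to the Fourier transform of Duhamel's formula, and pair with $\varphi$:
\[
\Theta(t_*,it_*\xi)\hat\psi(\xi)=\Big\langle e^{-(t_*-T)P_\xi}\hat w(T,\xi)-\int_0^Te^{-(t_*-t)P_\xi}\hat F(t,\xi)\,dt,\ \varphi\Big\rangle=:G_+(\xi)+G_-(\xi).
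\]
Here $G_\pm$ are the entire functions which come from $\pm s\ge2\delta$. In the sector, $|G_\pm|\le Ce^{-2\delta|\Im\xi|}$ where $\pm\Im\xi\le0$, and the left-hand side is $O(e^{\delta|\Im\xi|})$. So $e^{\pm i\delta\xi}G_\pm$ is bounded in the sector, and is $O(e^{-\delta|\Im\xi|})$ on one of its sides. The Phragm\'en--Lindel\"of principle gives $|G_\pm(\xi)|\le C\exp(-\frac\delta2\xi\tan\theta_0)$ for $\xi>0$.

Since $|\hat\psi(\xi)|\ge c/(1+\xi)$ for $\xi>0$, we obtain
\begin{equation}\label{Th}
|\Theta(t_*,\sigma)|\le Ce^{-c_1\Re\sigma}
\end{equation}
on the ray $\sigma=it_*\xi$, which lies in $\CC_+$. The constant $c_1>0$ depends only on $\delta$ and $T$. Apply the same principle to $e^{c_1\sigma}\Theta(t_*,\sigma)$ on each side of the ray. This extends \eqref{Th} to $\CC_+$.

The inverse Laplace transform of $\Theta(t,\sigma)/(1+\sigma)^2$ is holomorphic in $t\in\CC_+$. By \eqref{Th}, it vanishes on $[0,c_1]$ for $t$ in a disc, and hence for all $t\in\CC_+$. Therefore $\Theta(1,\sigma)\le C\sigma^2e^{-c_1\sigma}$ for large real $\sigma$. On the other hand, Jensen's inequality gives
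\[
\Theta(1,\sigma)\ge\exp\Big(-\int\gamma|\varphi'|^2-\sigma\langle g\varphi,\varphi\rangle\Big).
\]
Thus $\langle g\varphi,\varphi\rangle\ge c_1$ for every normalized $\varphi\in H_0^1$. This contradicts $\essinf g=0$.

\medskip
\textbf{Part 2: The bound \eqref{low2}.}
We return to the original variables. If $T_*=0$, the bound follows from \eqref{low1}. Suppose that $T_*>0$, $T<S/g_+$ and $T<T_*+T_a'+\ell$. Choose $0<t_1\le t_2\le T$ such that $t_1<T_*$, the interval $(t_1,t_2)$ is a blind window, and either $t_2=T$ or $T-t_2<\ell$. In the latter case
\[
s_2+g_+(T-t_2)<Sg_-/g_+\le S-(g_+-g_-)T .
\]
So we can choose $s_0>0$, $\delta>0$ and $S'<S$ such that the intervals
\[
I(t)=(s_0-\delta+g_-t,\ s_0+2\delta+g_+t)
\]
satisfy $\sup I(T)<S'$ and, if $t_2<T$, also $\inf I(T)>s_2+g_+(T-t_2)$.

Let $w_0\in\cH$ be supported in $[s_0,s_0+\delta]$, and take $F$ from Lemma \ref{Lage}. Let $e$ solve $\cP e=-\one_{(0,t_1)}F$ on $(0,1)\times\R^2$, with Dirichlet conditions and $e=0$ for $t<0$. By \eqref{energy}, its restriction to $x<l_1$ belongs to $\cE_{l_1}$, with norm at most $C\|w_0\|$.

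The source vanishes on $(t_1,t_2)$. By \eqref{speed}, its part after $t_2$ has no effect on $I(T)$ at time $T$. Hence $Z(t)w_0-e(t)$, which evolves freely after $t_1$, vanishes on $I(T)$ at time $T$. By Lemma \ref{Lback}, it vanishes on $I(t_1)$ at time $t_1$.

Take a cut-off $\chi(s)$ supported in $I(t_1)$ and equal to $1$ near $[s_0+g_-t_1,\,s_0+\delta+g_+t_1]$. By \eqref{speed} there is $\eps>0$, independent of $w_0$, such that for $t_1<t<t_1+\eps$ we have $e(t)=Z(t)w_0$ near $\supp\chi$, and $\chi=1$ near $\supp Z(t)w_0$. Lemma \ref{Lcut} then gives
\begin{equation}\label{match}
\chi\odot e=Z(t)w_0\qquad\text{for }x<l_1,\quad t_1<t<t_1+\eps,\quad s\in\R .
\end{equation}

Now let $w_0\in\cH$ be arbitrary. Split it into pieces supported in consecutive intervals of length $\delta$, and apply \eqref{match} to a translate of each piece. After translating back, the resulting elements of $\cE_{l_1}$ have supports in $s$ with bounded overlap. Their sum therefore converges in $\cE_{l_1}$, and it equals $Z(t)w_0$ for $t_1<t<t_1+\eps$. Replace this sum by $Z(t)w_0$ for all $t>t_1$. By \eqref{energy}, the result still belongs to $\cE_{l_1}$.

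So $\Ext(l_1,t_1)$ holds, and so does its mirror image. Proposition \ref{Pext} gives $T_*\le t_1$, a contradiction.
\end{proof}

\end{document}
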